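\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathpazo}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\X}{\mathbb{X}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathsf{R}}
\newcommand{\Uo}{\mathsf{U}}
\newcommand{\cc}{\mathsf{c}}
\newcommand{\sn}{\mathsf{s}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\sgn}{sgn}

\title{\textsc{Controllability of nonautonomous integrodifferential evolution equations with scalar memory: equivalence with the memoryless system}}
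\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study evolution equations of order $m=1$ or $2$ in a Banach space with principal part $\tau(t)A\zeta(t)+\int_0^tG(t,s)A\zeta(s)\dd s$. Here $A$ generates a semigroup or a cosine family, and $\tau>0$ and $G$ are real scalar functions of class $C^m$. The kernel may be large and need not be a convolution. We prove that the map from the control to the final state is that of the memoryless equation, up to a change of time and invertible changes of control and state. For $m=1$ this holds for every length of the control interval. For $m=2$ and a fixed final time it holds for all but finitely many lengths; we characterize the exceptions and show that they occur. Such memory therefore never changes the minimal duration of exact or approximate control, measured in the new time. We deduce the sharp time of approximate boundary control for aging viscoelastic waves, a necessary and sufficient condition for boundary null controllability of the one-dimensional heat equation with such memory, and exact controllability of measure driven nonlocal systems with compact sublinear nonlinearities whose memoryless linear part is exactly controllable in a shorter time.
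\end{abstract}

\noindent\textbf{\textit{Mathematical Subject Classification:}} 93B05, 93B03, 45K05, 47D09, 34A38.

\section{Introduction}

An equation driven by a Stieltjes measure can undergo infinitely many jumps in bounded time. A nonlocal condition ties its initial state to the whole trajectory. A memory term describes a material whose response depends on its past. When the material ages, the memory kernel depends on the present and past times separately, and not only on their difference.

Controllability of such systems is usually obtained from that of the linear part by a fixed point argument. Cao and Sun \cite{CS} did this without memory. Niang, Ly, Ndiaye and Diop \cite{NLND} treated
\[
\mathrm d\zeta=\Big[\mathcal A(t)\zeta+\int_0^t\Delta(t,s)\zeta(s)\dd s+\V u\Big]\mathrm dt+\delta(t,\zeta)\dd h,\qquad \zeta(0)+g(\zeta)=\zeta_0 ,
\]
using Grimmer's resolvent operator $\W(t,s)$ \cite{Gr}. They assume that $u\mapsto\int_0^a\W(a,s)\V u(s)\dd s$ is onto. This hypothesis carries the control theory of the problem, yet it involves an operator that is rarely known. It is natural to ask whether it can be decided from the equation without memory.

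We answer this question when $\mathcal A(t)=\tau(t)A$ and $\Delta(t,s)=G(t,s)A$, which is the structure of the example in \cite{NLND}. We also answer it for the second order equation, which models viscoelastic waves. For $m\in\{1,2\}$ and $t\in I=[0,a]$, consider
\begin{equation}\label{sys}
\left\{\begin{aligned}
&\mathrm d\zeta^{(m-1)}=\Big[\tau(t)A\zeta+\int_0^tG(t,s)A\zeta(s)\dd s+\mathcal L\zeta+\V u\Big]\mathrm dt+\delta(t,y(t))\dd h,\\
&y(0)+g(y)=y_0,
\end{aligned}\right.
\end{equation}
where
\[
(\mathcal L\zeta)(t)=\sum_{j=0}^{m-1}p_j(t)\zeta^{(j)}(t)+\int_0^tN(t,s)\zeta(s)\dd s .
\]
The unknown $\zeta$ takes values in a Banach space $\X$, and $\V$ is a bounded operator from a Banach space $\K$ into $\X$. Boundary controls are covered by enlarging $\X$. The coefficients $\tau,G,p_j,N$ are real scalars. The state is $y=\zeta$ if $m=1$ and $y=(\zeta,\zeta')$ if $m=2$. As in \cite{NLND}, controllability concerns the state at time $a$, not its history. The \emph{memoryless system} is $\zeta^{(m)}=A\zeta+\V u$.

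For the heat equation with a convolution kernel, approximate controllability is due to Barbu and Iannelli \cite{BI} and, for all $C^1$ kernels, to Halanay and Pandolfi \cite{HP}. The latter convert controls of the heat equation into controls of the equation with memory by a Volterra transformation. Our first order theorem is a direct extension of their idea. Null controllability generally fails \cite{GI,HP}. For kernels that are not convolutions, it holds under strong decay at the final time \cite{TG}, and Souza and Vanlaere \cite{SV} recently gave the first three of a hierarchy of obstructions, allowing also dependence on space.

For waves with memory, exact controllability has been proved by multipliers and unique continuation \cite{Kim}, by Carleman estimates that allow space dependent kernels \cite{FYZ}, and by moment or compactness methods \cite{P1,P2}; see the survey \cite{P3}. In particular, Pandolfi \cite{P1} found the sharp control time for convolution kernels in bounded domains. These arguments work where the wave equation itself is exactly controllable. We know of no earlier comparison of the reachable pairs $(\zeta(a),\zeta'(a))$ that is valid for all $A$ and $\V$.

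Our results are the following. They assume the regularity (C1)--(C2) below, and lengths of time intervals are measured by $\int\tau^{1/m}\dd t$.
\begin{enumerate}
\item For $m=1$, the linear part of \eqref{sys} and the memoryless system have the same reachable space (Theorem \ref{first}).
\item For $m=2$, their reachable spaces differ by an automorphism of the state space, except for finitely many lengths of the control interval (Theorem \ref{second}). This is the main result. It needs no compactness, spectral information, smallness or controllability assumption.
\item The exceptional lengths depend only on the scalar coefficients. They are exactly those at which a vibrating string loses approximate controllability at its critical time, and they can occur (Proposition \ref{occur}). They do not affect minimal control times (Corollary \ref{times}).
\item If the memoryless system is exactly controllable in a shorter time, and $\delta,g$ are compact and sublinear, then \eqref{sys} is exactly controllable (Theorem \ref{nonlin}). Norm continuity of the resolvent is not needed.
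\end{enumerate}

The difficulty for $m=2$ is the following. Classical transformation operators for Volterra equations (see \cite{Ka}) start from an endpoint. On an interval of length $\ell$ they express solutions through the exponentials $e^{zx}$ with $|x|\le\ell$, which doubles the time. For a differential equation one would start from the midpoint instead, but an equation with memory has no Cauchy problem there. We construct a substitute by solving Krein's equation \cite{Kr}, with a kernel read from a Weyl function as in inverse spectral theory \cite{Si}. The passage from scalar identities to arbitrary generators is in the spirit of control transmutation \cite{Mi}.

Section \ref{sect2} reduces the linear equation to a normal form and represents its final state. Section \ref{sect3} proves the results above, and Section \ref{sect4} applies them to wave and heat equations.

\section{Preliminaries}\label{sect2}

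\subsection{Integrodifferential equations}

Let $\triangle=\{(t,s):0\le s\le t\le a\}$. We assume throughout:
\begin{enumerate}
\item[\textbf{(C1)}] $A$ generates a $C_0$-semigroup on $\X$ if $m=1$, and a strongly continuous cosine family $C(\cdot)$ if $m=2$.
\item[\textbf{(C2)}] $\tau\in C^m(I)$, $G\in C^m(\triangle)$, $p_j\in C^j(I)$ and $N\in C(\triangle)$ are real, and $\tau>0$.
\end{enumerate}

If $m=1$, put $\HH=\X$, $\A=A$ and $\iota=\mathrm{id}$, and let $\Uo$ be the semigroup. If $m=2$, let $\HH=\X_1\times\X$ be the phase space of $C(\cdot)$ \cite[Section 3.14]{ABHN}, and put $\iota\xi=(0,\xi)$. With $S(t)=\int_0^tC(s)\dd s$, the operator
\[
\A=\begin{pmatrix}0&1\\A&0\end{pmatrix}\quad\text{generates on $\HH$ the group}\quad
\Uo(t)=\begin{pmatrix}C(t)&S(t)\\AS(t)&C(t)\end{pmatrix}.
\]
In both cases $\HH_n=\mathsf D(\A^n)$, $n\ge0$, carries the graph norm. For $m=2$, the maps
\[
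\Pi_1(\xi_1,\xi_2)=(\xi_1,0),\qquad \Pi_2(\xi_1,\xi_2)=(0,\xi_2),\qquad \Pi_3(\xi_1,\xi_2)=(0,\xi_1)
\]
are bounded on every $\HH_n$. Finally, set
\[
\theta(t)=\int_0^t\tau(s)^{1/m}\dd s,\qquad T=\theta(a),\qquad
(\Lambda\phi)(t)=\tau(t)\phi(t)+\int_0^tG(t,s)\phi(s)\dd s .
\]

For $f\in L^1(I,\X)$ and $y_0\in\HH$, consider the linear problem
\begin{equation}\label{lin}
\zeta^{(m)}=\Lambda A\zeta+\mathcal L\zeta+f,\qquad y(0)=y_0 .
\end{equation}
A solution is a function $\zeta\in W^{m,1}(I,\X_{-1})$ with $y\in C(I,\HH)$ that satisfies \eqref{lin} in the extrapolation space $\X_{-1}$ of $A$.

\begin{lem}\label{normal}
Problem \eqref{lin} has a unique solution, given by
\[
y(t)=\W_0(t)y_0+\int_0^t\W(t,s)f(s)\dd s ,
\]
where $\W_0(t):\HH\to\HH$ and $\W(t,s):\X\to\HH$ are strongly continuous families of bounded operators.

Moreover, there are continuous real functions $q$, $K$ and $\rho>0$, depending only on the scalar coefficients, with the following property. If $y_0=0$, and $w$, $f^\flat$ are defined on $[0,T]$ by $w\circ\theta=\rho\zeta$ and $f^\flat\circ\theta=\rho\Lambda^{-1}f$, then $w$ has zero initial data and
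\begin{equation}\label{nf}
w^{(m)}+\mathcal Kw=Aw+f^\flat,\qquad (\mathcal Kw)(t)=q(t)w(t)+\int_0^tK(t,s)w(s)\dd s .
\end{equation}
The state of $w$ at time $T$ is $\Theta_0y(a)$, where $\Theta_0$ is an automorphism of every $\HH_n$. If $m=1$, then $q=0$ and $\Theta_0=\mathrm{id}$.
\end{lem}

\begin{proof}
The Volterra operator $\Lambda$ has an inverse $\phi\mapsto\phi/\tau+\int_0^tG_1(t,s)\phi(s)\dd s$ with $G_1\in C^m(\triangle)$. Following MacCamy's device (see \cite{HP}), write \eqref{lin} as
\[
\Lambda^{-1}(\zeta^{(m)}-\mathcal L\zeta)=A\zeta+\Lambda^{-1}f .
\]
Integrate by parts until no derivative of $\zeta$ remains under an integral, and take $\theta$ as the new time. The left side becomes
\[
\partial_\theta^m\zeta+\sum_{j<m}\tilde p_j\,\partial_\theta^j\zeta+\int_0^\theta\tilde N(\theta,s)\zeta(s)\dd s-f_0 .
\]
Here $\tilde p_j\in C^j$, $\tilde N$ is continuous, and $f_0$ is a combination of the components of $y_0$ with continuous scalar coefficients. The substitution $w=\rho\zeta$, with $\rho=\exp\big(\frac1m\int_T^\theta\tilde p_{m-1}\big)$, removes the derivative of order $m-1$. It gives \eqref{nf} with the additional source $\rho f_0$. Since $\rho=1$ at the final time, $\Theta_0=\mathrm{id}$ if $m=1$, and $\Theta_0=\Pi_1+c_1\Pi_2+c_2\Pi_3$ with $c_1>0$ if $m=2$.

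These operations are reversible. By variation of constants, the new equation is equivalent to
\[
Y(t)=\Uo(t)Y(0)+\int_0^t\Uo(t-s)\,\iota\,(f^\flat+\rho f_0-\mathcal Kw)(s)\dd s
\]
for the state $Y$ of $w$. This is a Volterra equation in $\HH$ with a strongly continuous kernel. Its Neumann series gives existence, uniqueness and strongly continuous solution kernels. Undoing the substitutions yields $\W_0$ and $\W$.
\end{proof}

\subsection{Reachable spaces and mild solutions}

Fix $p\in[1,\infty]$. For $0<\ell\le T$, let $I_\ell=(\theta^{-1}(T-\ell),a)$ be the final interval whose length in the time $\theta$ is $\ell$. Controls on $I_\ell$ are extended by zero to $I$. Define
\[
Z_\ell u=\int_{I_\ell}\W(a,s)\V u(s)\dd s,\qquad
Z^0_\ell v=\int_0^\ell\Uo(r)\iota\V v(r)\dd r
\]
on $L^p(I_\ell,\K)$ and $L^p((0,\ell),\K)$ respectively. The operator $Z_\ell^0$ is defined for all $\ell>0$. Its range is the set of states that the memoryless system reaches from zero in time $\ell$. Both ranges increase with $\ell$.

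\begin{definition}\label{defc}
Let $Z$ be one of these operators. It is \emph{exactly controllable in $\HH_n$} if $\Ran Z\supset\HH_n$, and \emph{approximately controllable in $\HH_n$} if $\Ran Z\cap\HH_n$ is dense in $\HH_n$.
\end{definition}

Let $h:I\to\R$ be nondecreasing and left continuous. Let $\mathcal R(I,\HH)$ be the Banach space of regulated functions, that is, functions with one-sided limits everywhere, under the supremum norm.

\begin{definition}
A function $y\in\mathcal R(I,\HH)$ is a \emph{mild solution} of \eqref{sys} if
\[
y(t)=\W_0(t)(y_0-g(y))+\int_0^t\W(t,s)\V u(s)\dd s+\int_{[0,t)}\W(t,s)\delta(s,y(s))\dd h(s).
\]
As in \cite{NLND}, \eqref{sys} is \emph{controllable on $I$} if for all $y_0,y_1\in\HH$ there are $u\in L^p(I,\K)$ and a mild solution with $y(a)+g(y)=y_1$.
\end{definition}

\subsection{Transforms of measures}

The \emph{transform} of a compactly supported real measure $\nu$ on $\R$ is $\hat\nu(z)=\int e^{zx}\dd\nu(x)$. We identify functions with densities and write $\varepsilon_x$ for the Dirac mass at $x$.

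\begin{lem}\label{supp}
If $\hat\nu(z)=O(e^{bz})$ as $z\to+\infty$ along the real axis, then $\nu$ is supported in $(-\infty,b]$.
\end{lem}

\begin{proof}
The function $e^{-bz}\hat\nu(z)$ has exponential type and is bounded on the imaginary axis and the positive real axis. By the Phragm\'en--Lindel\"of principle it is bounded in the right half plane. The Paley--Wiener theorem gives the claim.
\end{proof}

For $\phi=\hat\nu$, put $\phi(\A)=\int\Uo(x)\dd\nu(x)$, where $\nu$ must be supported in $[0,\infty)$ if $m=1$. This is the Hille--Phillips calculus. It is multiplicative, and $\phi(\A)$ is bounded on every $\HH_n$.

Let $m=2$. Every transform splits as $\phi=\phi_++z\phi_-$ with $\phi_\pm$ even. The function $\phi_-(z)=\int z^{-1}\sinh(zx)\dd\nu(x)$ is the transform of a compactly supported density bounded by the total variation of $\nu$. For an even transform $\hat\nu$, write $[\hat\nu]=\int C(x)\dd\nu(x)$. Then
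\begin{equation}\label{matrix}
\phi(\A)=\begin{pmatrix}[\phi_+]&[\phi_-]\\ A[\phi_-]&[\phi_+]\end{pmatrix}.
\end{equation}

For either value of $m$, define
\[
(\mathcal K'\phi)(r)=q(T-r)\phi(r)+\int_0^rK(T-s,T-r)\phi(s)\dd s .
\]
For $z\in\mathbb C$, let $\varphi(\cdot,z)$ be the solution on $[0,T]$ of the scalar problem
\begin{equation}\label{adj}
\varphi^{(m)}+\mathcal K'\varphi=z^m\varphi,\qquad \varphi(0)=1,\qquad \varphi'(0)=z\ \text{ if } m=2 .
\end{equation}
Put $J_r=[0,r]$ if $m=1$ and $J_r=[-r,r]$ if $m=2$.

\begin{lem}\label{rep}
There is a bounded real Borel function $P$ such that
\begin{equation}\label{P}
\varphi(r,z)=e^{zr}+\int_{J_r}P(r,x)e^{zx}\dd x .
\end{equation}
There is also an isomorphism $\mathcal T_0:L^p(I_\ell,\K)\to L^p((0,\ell),\K)$ such that
\begin{equation}\label{Z}
\Theta_0Z_\ell u=\int_0^\ell\varphi(r,\A)\,\iota\V(\mathcal T_0u)(r)\dd r .
\end{equation}
\end{lem}

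\begin{proof}
Let $\sigma_t=\varepsilon_t$ if $m=1$ and $\sigma_t=\frac12\mathbf 1_{[-t,t]}$ if $m=2$. Thus $\hat\sigma_t(z)$ is $e^{zt}$ or $z^{-1}\sinh zt$. By variation of constants, \eqref{adj} is the transform of the equation
\begin{equation}\label{nu}
\nu_r+\int_0^r\sigma_{r-s}*(\mathcal K'\nu)_s\dd s=\varepsilon_r ,
\end{equation}
in which $\mathcal K'$ acts on the index. Substituting $\nu_r=\varepsilon_r+P(r,\cdot)$ gives the same equation for $P$, with right side
\[
-\int_0^r\sigma_{r-s}*\big(q(T-s)\varepsilon_s+K(T-\cdot,T-s)\mathbf 1_{[0,s]}\big)\dd s .
\]
This is a bounded function, because $q=0$ if $m=1$ and $\sigma_t$ has a bounded density if $m=2$. The masses of the $\sigma_t$ are bounded, so successive approximations converge uniformly. They are supported in $J_r$, since $J_{r-s}+J_s=J_r$. This proves \eqref{P}.

Put $\Phi(r)=\varphi(r,\A)$ and $\Sigma(t)=\hat\sigma_t(\A)$, and let $\star$ denote convolution in time. These operators commute, so \eqref{nu} gives $\Phi+(\mathcal K'\Phi)\star\Sigma=\Uo$. Let $w$ solve \eqref{nf} with zero data, and put $F=\iota(f^\flat-\mathcal Kw)$. Then $\iota w=\Sigma\star F$, and the final state of $w$ is $(\Uo\star F)(T)$. By Fubini's theorem, $((\mathcal K'\Phi)\star\iota w)(T)=(\Phi\star\iota\mathcal Kw)(T)$. Hence
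\[
(\Uo\star F)(T)=\big(\Phi\star(F+\iota\mathcal Kw)\big)(T)=(\Phi\star\iota f^\flat)(T).
\]
For $f=\V u$ this is \eqref{Z}, with $(\mathcal T_0u)(T-\theta(t))=\rho(t)(\Lambda^{-1}u)(t)$. The map $\mathcal T_0$ is an isomorphism because $\Lambda$ and $\Lambda^{-1}$ preserve the functions that vanish to the left of $I_\ell$.
\end{proof}

\section{Main results}\label{sect3}

\subsection{The linear system}

\begin{theorem}\label{first}
Let $m=1$ and assume \textup{(C1)--(C2)}. For every $\ell\in(0,T]$ there is an isomorphism $\mathcal T:L^p(I_\ell,\K)\to L^p((0,\ell),\K)$ with $Z_\ell=Z^0_\ell\mathcal T$. In particular, $\Ran Z_\ell=\Ran Z_\ell^0$.
\end{theorem}

\begin{proof}
By Lemma \ref{rep} and Fubini's theorem, $Z_\ell=Z_\ell^0\mathcal T_1\mathcal T_0$, where
\[
(\mathcal T_1v)(x)=v(x)+\int_x^\ell P(r,x)v(r)\dd r .
\]
This Volterra operator of the second kind is invertible.
\end{proof}

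\begin{theorem}\label{second}
Let $m=2$ and assume \textup{(C2)}. There is a finite set $\mathcal E\subset(0,T]$, depending only on the scalar coefficients, with the following properties.
\begin{enumerate}
\item[(i)] Let $\ell\in(0,T]\setminus\mathcal E$. For every $A$ satisfying \textup{(C1)}, every $\V$ and every $p$, there are an isomorphism $\mathcal T:L^p(I_\ell,\K)\to L^p((0,\ell),\K)$ and an operator $\Theta$, which is an automorphism of every $\HH_n$, such that
\[
\Theta Z_\ell=Z_\ell^0\,\mathcal T .
\]
\item[(ii)] Let $\ell\in\mathcal E$. Let $A$ be the Dirichlet Laplacian in $\X=\K=L^2(0,\infty)$, and let $\V$ be multiplication by $\mathbf 1_{(\ell/2,\infty)}$. Then $Z_\ell^0$ has dense range in $\HH$, and $Z_\ell$ does not.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\cc(r,z)$ and $\sn(r,z)$ be the even and odd parts of $\varphi(r,z)$ with respect to $z$. They solve the equation in \eqref{adj} with Cauchy data $(1,0)$ and $(0,z)$. All $O$-estimates below refer to real $z\to+\infty$.

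\medskip\noindent\textbf{Step 1: A bounded solution.}
By \eqref{P}, there are bounded real functions $k_1,k_2$ such that
\begin{align*}
2e^{-Tz}\cc(T,z)&=1+\int_0^Tk_1(x)e^{-zx}\dd x+O(e^{-Tz}),\\
2e^{-Tz}\sn(T,z)&=1+\int_0^Tk_2(x)e^{-zx}\dd x+O(e^{-Tz}).
\end{align*}
Let $k$ be the bounded solution of the Volterra equation $k+k_2*k=k_1-k_2$ on $[0,T]$, extended by zero to $\R$. Both right sides above tend to $1$, so
\begin{equation}\label{mu}
\mu(z):=\frac{\cc(T,z)}{\sn(T,z)}=1+\hat k(-z)+O(e^{-Tz}).
\end{equation}

We claim that, for large real $z$,
\begin{equation}\label{weyl}
|\cc(r,z)-\mu(z)\sn(r,z)|\le1\qquad(0\le r\le T).
\end{equation}
The real function $\chi=\cc-\mu\sn$ satisfies $\chi''+\mathcal K'\chi=z^2\chi$, $\chi(0)=1$ and $\chi(T)=0$. If $|\chi|$ attained its maximum at an interior point, then $\chi\chi''\le0$ there, and so $z^2\|\chi\|_\infty\le\|\mathcal K'\chi\|_\infty$. This is impossible once $z^2$ exceeds the norm of $\mathcal K'$ on $C([0,T])$. The claim follows.

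\medskip\noindent\textbf{Step 2: The exceptional set.}
Put $\check k(x)=k(-x)$ and $H=\frac12(k+\check k)$. A \emph{null vector} of a bounded interval $J$ is a nonzero real $v\in L^2(J)$, extended by zero, such that $v+H*v=0$ on $J$. Define
\[
\mathcal E=\{\ell\in(0,T]:\ (-\ell/2,\ell/2)\text{ has an odd null vector}\}.
\]
By translation invariance, $\mathcal E$ is finite if only finitely many intervals $(0,\ell)$ with $\ell\le T$ have a null vector. Statements of this kind belong to the theory of Krein and Langer \cite{KL}; we give a direct proof.

The symmetric form $\mathfrak q(v,w)=\int(v+H*v)w$ on $L^2(0,T)$ is a compact perturbation of the inner product. It is therefore positive definite on a subspace of some finite codimension $n_0$. Any subspace on which it vanishes identically has dimension at most $n_0$.

The support of a null vector $v$ of $(0,\ell)$ must reach $\ell$. Indeed, suppose that it lies in $[0,\ell-\eta]$ with $\eta>0$. For $0\le s\le s'\le\eta$,
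\[
\mathfrak q\big(v(\cdot-s),v(\cdot-s')\big)=\mathfrak q\big(v,v(\cdot-s'+s)\big)=0 .
\]
These translates are linearly independent, since their supports have different right endpoints. This contradicts the bound $n_0$.

Now let $v_i$ be null vectors of $(0,\ell_i)$, where $\ell_1<\dots<\ell_n\le T$. By the last paragraph they are linearly independent. For $j\le i$, the function $v_i+H*v_i$ vanishes almost everywhere on the support of $v_j$, so $\mathfrak q(v_i,v_j)=0$. Hence $n\le n_0$, and $\mathcal E$ is finite.

\medskip\noindent\textbf{Step 3: Solutions of exponential type $\ell/2$.}
Fix $\ell\in(0,T]$ and put $b=\ell/2$. Suppose that $\kappa\in\{0,1\}$, $\gamma\in\R$ and a real function $F_0\in L^2(-b,b)$ satisfy Krein's equation
\begin{equation}\label{krein}
F+H*F=-\gamma\quad\text{on }(-b,b),\qquad\text{where }F=\kappa\varepsilon_{-b}+F_0 .
\end{equation}
Then $F_0$ is bounded. Define
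\[
E=\kappa\varepsilon_{-b}+E_0,\qquad E_0=\mathbf 1_{(-b,b)}\big(\gamma\sgn+\tfrac12(k-\check k)*F\big),
\]
and set
\[
\alpha=\hat F,\qquad\beta=\hat E,\qquad\tilde\beta(z)=\beta(z)+\frac{2\gamma}z,\qquad
\psi(r,z)=\alpha(z)\cc(r,z)+\tilde\beta(z)\sn(r,z).
\]
We claim that there is a bounded real Borel function $Q$ such that
\begin{gather}
\psi(r,z)=\kappa e^{(r-b)z}+\int_{-b}^bQ(r,x)e^{zx}\dd x\qquad(0\le r\le\ell),\label{Q}\\
\alpha(z)\tilde\beta(-z)+\alpha(-z)\tilde\beta(z)=2\kappa.\label{wr}
\end{gather}

First observe that
\begin{align*}
E+2\gamma\mathbf 1_{(-\infty,0)}+F+\check k*F&=0\quad\text{on }(-b,\infty),\\
E-2\gamma\mathbf 1_{(0,\infty)}-F-k*F&=0\quad\text{on }(-\infty,b).
\end{align*}
On $(-b,b)$ both identities reduce to \eqref{krein}. Elsewhere they follow from the supports of the terms, the atoms at $-b$ cancelling in the second. Integrate the first left side against $e^{zx}$ and the second against $e^{-zx}$ over $\R$. Both integrals are $O(e^{-bz})$. Since $\alpha(\pm z)=O(e^{bz})$ and $2b\le T$, formula \eqref{mu} gives
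\begin{equation}\label{small}
\mu(z)\alpha(\pm z)\pm\tilde\beta(\pm z)=O(e^{-bz}).
\end{equation}
Now write
\[
\psi(r,\pm z)=\alpha(\pm z)\big(\cc(r,z)-\mu(z)\sn(r,z)\big)+\big(\mu(z)\alpha(\pm z)\pm\tilde\beta(\pm z)\big)\sn(r,z).
\]
The first term is $O(e^{bz})$ by \eqref{weyl}. The second is $O(e^{(r-b)z})$ by \eqref{small} and \eqref{P}. Thus $\psi(r,\pm z)=O(e^{bz})$ for $r\le2b$. On the other hand,
\[
\psi=\kappa e^{-bz}\varphi+\hat F_0\,\cc+\hat E_0\,\sn+2\gamma\,\sn/z
\]
is the transform of $\kappa\varepsilon_{r-b}$ plus a compactly supported density that is bounded uniformly in $r$. Lemma \ref{supp}, applied in both directions, confines this density to $[-b,b]$. This proves \eqref{Q}.

Similarly, the left side of \eqref{wr} is the transform of $2\kappa\varepsilon_0$ plus a compactly supported density. It is even in $z$, and it is $O(1)$ by \eqref{small}. By Lemma \ref{supp} the density vanishes, which proves \eqref{wr}.

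\medskip\noindent\textbf{Step 4: The change of control.}
Let $\ell\notin\mathcal E$. We first solve \eqref{krein} with $\kappa=1$. The map $(F_0,\gamma)\mapsto F_0+H*F_0+\gamma$ has closed range in $L^2(-b,b)$. A nonzero $v$ orthogonal to this range is a null vector with integral zero. Since $H$ is even, the odd part of $v$ solves the same homogeneous equation, so it vanishes. Thus $v$ is even.

Its primitive $v_1(x)=\int_{-b}^xv$ is then odd, nonzero and supported in $[-b,b]$. The function $v_1+H*v_1$ is odd and has derivative zero on $(-b,b)$. So $v_1$ is an odd null vector, a contradiction. The map is therefore onto, and \eqref{krein} has a solution with $\kappa=1$.

With the corresponding $Q$, define
\[
(\mathcal T_1v)(x)=v(x)+\int_0^\ell Q(r,x-b)v(r)\dd r\qquad(0<x<\ell).
\]
Suppose that $\mathcal T_1v=0$ for a scalar $v\in L^2(0,\ell)$. By \eqref{Q}, $\int_0^\ell v(r)\psi(r,z)\dd r=0$ for all $z$. By \eqref{wr},
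\[
\tilde\beta(-z)\psi(r,z)+\tilde\beta(z)\psi(r,-z)=2\cc(r,z),
\]
so $\int_0^\ell v(r)\cc(r,z)\dd r=0$ for all $z$. In view of \eqref{P}, this means that
\[
v(x)+\int_x^\ell\big(P(r,x)+P(r,-x)\big)v(r)\dd r=0\qquad(0<x<\ell).
\]
This Volterra equation forces $v=0$.

By the Fredholm alternative, $\mathcal T_1=\mathrm{id}+\mathcal Q$ is invertible on $L^2(0,\ell)$. Its inverse $\mathrm{id}-\mathcal Q+\mathcal Q\mathcal T_1^{-1}\mathcal Q$ is the identity plus an integral operator with a bounded scalar kernel. The same formula therefore inverts $\mathcal T_1$ on $L^p((0,\ell),\K)$.

\medskip\noindent\textbf{Step 5: The change of state.}
Put
\[
\Theta_1=\beta(\A)\Pi_1+\alpha(\A)\Pi_2+2\gamma\Pi_3
=\begin{pmatrix}[\beta_+]&[\alpha_-]\\ A[\beta_-]+2\gamma&[\alpha_+]\end{pmatrix}.
\]
Identity \eqref{wr} reads $\alpha_+\beta_+-\alpha_-(z^2\beta_-+2\gamma)=1$. Multiplicativity, applied to $z\alpha_-$ and $z\beta_-$, gives $A[\alpha_-][\beta_-]=[z^2\alpha_-\beta_-]$. Thus the entries of $\Theta_1$ commute on $\mathsf D(A)$, and its determinant is the identity. The adjugate matrix is
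\[
\Pi_1\alpha(-\A)+\Pi_2\beta(-\A)-2\gamma\Pi_3 .
\]
Both matrices are bounded on every $\HH_n$. They are inverse to each other on $\mathsf D(A)\times\mathsf D(A)$, hence on $\HH$ by density.

By \eqref{matrix}, applying $\Pi_1$, $\Pi_2$, $\Pi_3$ to $\varphi(r,\A)\iota$ gives $\sn(r,\A)\iota$, $\cc(r,\A)\iota$, $(\sn/z)(r,\A)\iota$ respectively. Hence $\Theta_1\varphi(r,\A)\iota=\psi(r,\A)\iota$. Formulas \eqref{Z} and \eqref{Q} now yield
\[
\Theta_1\Theta_0Z_\ell u=\int_0^\ell\psi(r,\A)\iota\V(\mathcal T_0u)(r)\dd r=\Uo(-b)Z_\ell^0\mathcal T_1\mathcal T_0u .
\]
This proves (i), with $\Theta=\Uo(b)\Theta_1\Theta_0$ and $\mathcal T=\mathcal T_1\mathcal T_0$.

\medskip\noindent\textbf{Step 6: Failure at the exceptional lengths.}
Let $\ell=2b\in\mathcal E$, and take $A$ and $\V$ as in (ii). Identify functions on $(0,\infty)$ with their odd extensions, so that $\HH$ consists of the odd pairs in $H^1(\R)\times L^2(\R)$.

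A functional that annihilates $\Ran Z_\ell^0$ corresponds to an odd solution $W$ of the wave equation, with data in $L^2\times H^{-1}$, that vanishes for $0<t<2b$ and $x>b$. Write $W=f(t+x)-f(t-x)$ with $f\in L^2_{\rm loc}(\R)$. Applying $\partial_t\pm\partial_x$ shows that $f$ is constant on $(b,\infty)$ and on $(-\infty,b)$. The two constants agree because $W$ vanishes in that region. So $W=0$, and $\Ran Z_\ell^0$ is dense.

Next apply Step 3 with $\kappa=\gamma=0$ and with an odd null vector $F$. Let $(w_1,w_2)=\Theta_0Z_\ell u$ and $v=\V\mathcal T_0u$. With the notation $\hat\nu(\partial_x)f=\int f(\cdot+x)\dd\nu(x)$, formulas \eqref{Z} and \eqref{matrix} give
\[
w_2=\int_0^\ell\cc(r,\partial_x)v(r)\dd r,\qquad \partial_xw_1=\int_0^\ell\sn(r,\partial_x)v(r)\dd r .
\]
Since $v(r,x)=0$ for $|x|<b$, it follows from \eqref{Q} that
\[
\int_\R(Fw_2+E\,\partial_xw_1)\dd x=\int_0^\ell\!\!\int_{-b}^bQ(r,x)v(r,x)\dd x\dd r=0 .
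\]
The left side is a continuous functional of $(w_1,w_2)\in\HH$. It is nonzero because $F$ is odd and nonzero. So $\Ran Z_\ell$ is not dense.
\end{proof}

\begin{cor}\label{times}
Assume \textup{(C1)--(C2)}. Fix $n$, one of the two properties in Definition \ref{defc}, and $\ell\in(0,T]$.
\begin{enumerate}
\item[(i)] If $m=1$, or if $m=2$ and $\ell\notin\mathcal E$, then $Z_\ell$ has the property if and only if $Z^0_\ell$ has it.
\item[(ii)] If $Z^0_{\ell'}$ has the property for some $\ell'<\ell$, then $Z_\ell$ has it.
\item[(iii)] If $Z_\ell$ has the property, then $Z^0_{\ell'}$ has it for every $\ell'>\ell$.
\end{enumerate}
\end{cor}

\begin{proof}
Part (i) follows from the two theorems. For (ii) and (iii), apply (i) at a nonexceptional length between $\ell$ and $\ell'$, and use the monotonicity of the ranges. When $\ell=T$ in (iii), first extend $q$ and $K$ continuously to times in $[-1,T]$. After a shift of time, the extended equation \eqref{nf} satisfies (C2). Controls supported in $(0,T)$ reach the same states as before.
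\end{proof}

\begin{prop}\label{occur}
Let $m=2$, $\tau=1$, $G=0$ and $p_0=p_1=0$. For every $a>0$ there is a smooth kernel $N$ such that $a\in\mathcal E$.
\end{prop}

\begin{proof}
Here $T=a$, $q=0$ and $K=-N$. Take nonzero smooth functions $\chi,\phi\ge0$ supported in $(0,T/8)$ and $(3T/4,7T/8)$ respectively. For $\lambda\in\R$, put $K(t,s)=\lambda\chi(T-t)\phi(T-s)$. Then $\varphi(r,z)=e^{zr}$ for $r\le3T/4$, and
\[
\varphi(T,z)=e^{Tz}-\lambda\hat\chi(z)\int_0^T\frac{\sinh z(T-r)}z\,\phi(r)\dd r .
\]
Hence $2\sn(T,z)=e^{Tz}(1+O(e^{-Tz/2}))$, and
\[
\mu(z)-1=\frac{\varphi(T,-z)}{\sn(T,z)}=-\lambda z^{-1}\hat\chi(-z)\hat\phi(-z)+O(e^{-Tz}).
\]
By Lemma \ref{supp}, $k=-\lambda k_0$ on $(0,T)$, where $k_0(x)=\int_0^x\chi*\phi$. This function vanishes on $(0,3T/4)$ and is positive near $T$. On odd functions, convolution by $H$ acts through the kernel
\[
H(x-y)-H(x+y)=\tfrac12\lambda k_0(x+y),\qquad 0<x,y<T/2 .
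\]
The nonzero symmetric kernel $k_0(x+y)$ has a nonzero real eigenvalue. A suitable $\lambda$ therefore produces an odd null vector.
\end{proof}

\begin{remark}
The kernels cannot be replaced by arbitrary operators. The system $\zeta_1'=u$, $\zeta_2'=\int_0^t\zeta_1(s)\dd s$ is controllable in $\R^2$, but it is not when its memory is removed.
\end{remark}

\begin{remark}\label{nogo}
Let $m=1$ and $p>1$, and suppose that $\Uo$ is norm continuous for $t>0$. If $Z_\ell$ maps onto $\X$, then $A$ is bounded. Indeed, $Z^0_\ell$ is onto by Theorem \ref{first}. H\"older's inequality and dominated convergence give $\|(\Uo(\eta)-\mathrm{id})Z_\ell^0\|\to0$ as $\eta\to0$. By the open mapping theorem, $\|\Uo(\eta)-\mathrm{id}\|\to0$. This is a variant of Triggiani's obstruction \cite{Tr}, and it is why the next theorem avoids norm continuity.
\end{remark}

\subsection{The measure driven system}

We make the following assumptions.
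\begin{enumerate}
\item[\textbf{(H1)}] The maps $\delta:I\times\HH\to\X$ and $g:\mathcal R(I,\HH)\to\HH$ are continuous and send bounded sets to relatively compact sets.
\item[\textbf{(H2)}] There is a nondecreasing function $\omega$ with $\liminf_{r\to\infty}\omega(r)/r=0$ such that $\|\delta(t,\xi)\|\le\omega(\|\xi\|)$ and $\|g(y)\|\le\omega(\|y\|_\infty)$.
\item[\textbf{(H3)}] $\Ran Z^0_\ell=\HH$ for some $\ell<T$. If $m=1$, the value $\ell=T$ is also allowed.
\end{enumerate}

\begin{theorem}\label{nonlin}
Under \textup{(C1)--(C2)} and \textup{(H1)--(H3)}, system \eqref{sys} is controllable on $I$ for every nondecreasing left continuous function $h$.
\end{theorem}

\begin{proof}
By Corollary \ref{times}, $Z_T$ is onto. By the Bartle--Graves theorem \cite{BG}, it has a continuous right inverse $\Xi$, possibly nonlinear, with $\|\Xi(\xi)\|\le C\|\xi\|$. Following the scheme of \cite{CS,NLND}, define for $y\in\mathcal R(I,\HH)$
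\begin{align*}
(Dy)(t)&=\int_{[0,t)}\W(t,s)\delta(s,y(s))\dd h(s),\\
u_y&=\Xi\big(y_1-g(y)-\W_0(a)(y_0-g(y))-(Dy)(a)\big),\\
(\Psi y)(t)&=\W_0(t)(y_0-g(y))+\int_0^t\W(t,s)\V u_y(s)\dd s+(Dy)(t).
\end{align*}
A fixed point of $\Psi$ is a mild solution with $y(a)+g(y)=y_1$.

\medskip\noindent\textbf{Step 1: $\Psi$ is continuous and compact.}
For $\|y\|_\infty\le r$, the values $\delta(s,y(s))$ lie in a fixed compact set $\mathcal C$. The map $(t,s,\xi)\mapsto\W(t,s)\xi$ is uniformly continuous on $\triangle\times\mathcal C$ and has compact range. Hence the functions $Dy$ take values in a fixed compact set, and
\[
\|(Dy)(t)-(Dy)(t')\|\le\varpi(|t-t'|)+C_r|h(t)-h(t')|
\]
for a modulus of continuity $\varpi$ independent of $y$. In particular, they are regulated. The interval $I$ is totally bounded for the metric $|t-t'|+|h(t)-h(t')|$, so $D$ is compact by the Arzel\`a--Ascoli theorem. It is continuous by dominated convergence. Since $\Psi y$ is a continuous function of $(g(y),Dy)$, the claim follows.

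\medskip\noindent\textbf{Step 2: $\Psi$ preserves a ball.}
We have $\|\Psi y\|_\infty\le C(1+\omega(\|y\|_\infty))$. By (H2), some closed ball is mapped into itself. Schauder's theorem gives a fixed point.
\end{proof}

\section{Examples}\label{sect4}

In this section $p=2$ and the coefficients satisfy (C2).

\subsection{Aging viscoelastic waves}

Let $\Omega\subset\R^d$ be a smooth bounded connected domain, and let $\Gamma\subset\partial\Omega$ be open and nonempty. Let $L$ be the largest distance, measured within $\overline\Omega$, from a point of $\overline\Omega$ to $\Gamma$. Consider
\begin{equation}\label{wave}
\zeta_{tt}=\tau(t)\Delta\zeta+\int_0^tG(t,s)\Delta\zeta(s)\dd s+\mathcal L\zeta,\qquad \zeta|_{\partial\Omega}=\mathbf 1_\Gamma u,\qquad y(0)=0 .
\end{equation}

\begin{cor}
Let $T=\int_0^a\sqrt{\tau(t)}\dd t$.
\begin{enumerate}
\item[(i)] System \eqref{wave} is approximately controllable in $L^2\times H^{-1}$ at time $a$ if $T>2L$, and it is not if $T<2L$.
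\item[(ii)] If $T>2L$, there is $C$ with the following property. For every $\eta>0$ and every $y_1$ in the unit ball of $H_0^1\times L^2$, some control with $\|u\|_{L^2}\le Ce^{C/\eta}$ achieves $\|y(a)-y_1\|_{L^2\times H^{-1}}\le\eta$.
\item[(iii)] If the wave equation is exactly controllable in $L^2\times H^{-1}$ from $\Gamma$ in some time less than $T$, then \eqref{wave} is exactly controllable in that space at time $a$.
\end{enumerate}
\end{cor}

\begin{proof}
Let $\X$ be the dual of $H^2\cap H_0^1$, and let $A$ be the Dirichlet Laplacian on it. Then $\HH_1=L^2\times H^{-1}$ and $\HH_2=H_0^1\times L^2$. Put $\V=-A\mathcal D$, where $\mathcal D:L^2(\Gamma)\to L^2(\Omega)$ is the harmonic extension. System \eqref{wave} is \eqref{lin} with $f=\V\Lambda u$, and $\Lambda$ is an automorphism of the control space.

For the wave equation itself, statement (ii) holds in every time $\ell>2L$ by the theorem of Laurent and L\'eautaud \cite{LL}. Choose $\ell\in(2L,T]\setminus\mathcal E$, apply that theorem to the target $\Theta y_1\in\HH_2$, and transform the control by $\mathcal T^{-1}$. This gives (ii) and the first half of (i).

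If $\ell<2L$, take a free wave whose data at time $\ell/2$ are supported near a point at distance greater than $\ell/2$ from $\Gamma$. It vanishes near $\Gamma$ throughout $(0,\ell)$, so the wave equation is not approximately controllable in time $\ell$. The remaining claims follow from Corollary \ref{times}.
\end{proof}

For a nonlinear example, impose $\zeta=0$ on $\partial\Omega$, let the control act in an open set $\mathcal O\subset\Omega$, and consider
\[
\left\{\begin{aligned}
&\mathrm d\zeta_t=\Big[\tau(t)\Delta\zeta+\int_0^tG(t,s)\Delta\zeta(s)\dd s+\mathbf 1_{\mathcal O}u\Big]\mathrm dt+M_0\cos\zeta\dd h,\\
&y(0)+\xi\int_0^a\!\!\int_\Omega\log\big(1+|\zeta|^{1/2}\big)\dd x\dd t=y_0,
\end{aligned}\right.
\]
where $\xi\in\HH=H_0^1\times L^2$. The nonlinearities are modelled on those of \cite{NLND}. They satisfy (H1), because $H_0^1$ is compactly embedded in $L^2$ and $g$ has one-dimensional range. They satisfy (H2) with $\omega(r)=C(1+\sqrt r)$. Hypothesis (H3) holds if $\mathcal O$ satisfies the geometric control condition of Bardos, Lebeau and Rauch \cite{BLR} in a time less than $T$. The system is then controllable, whatever the sizes of $G$, $M_0$, $\xi$ and $h$.

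\subsection{The heat equation with memory}

The linear part of the example in \cite{NLND} is $\zeta_t=\Lambda\zeta_{xx}$ on an interval, which we take with the parabolic sign $\tau>0$. By Remark \ref{nogo}, no bounded control operator makes it exactly controllable in $L^2$. We can instead determine its reachable space under boundary control. Consider, for complex valued functions,
\begin{equation}\label{heat}
\zeta_t=\Lambda\zeta_{xx}+\mathcal L\zeta\quad(0<x<\pi),\qquad \zeta(t,0)=0,\quad\zeta(t,\pi)=u(t).
\end{equation}
Let $\mathcal B$ be the space of odd, holomorphic, square integrable functions on the square $\{x+iy:|x|+|y|<\pi\}$. Let $c_n=\xi_n(a)$, where $\xi_n$ solves the scalar problem
\[
\xi_n'=-n^2\Lambda\xi_n+\mathcal L\xi_n,\qquad \xi_n(0)=1 .
\]

\begin{cor}
The states of \eqref{heat} reachable from zero at time $a$ are exactly the restrictions to $(0,\pi)$ of the functions in $\mathcal B$. Every initial state in $L^2(0,\pi)$ can be steered to $\zeta(a)=0$ if and only if
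\begin{equation}\label{null}
\sup_{M\ge1}\ \frac1{M^2}\sum_{n=1}^Mc_n^2\,e^{2\pi n}<\infty .
\end{equation}
\end{cor}

\begin{proof}
Hartmann and Orsoni \cite{HO} identified the reachable space of the heat equation on an interval with $L^2$ Dirichlet controls at both ends. In any positive time, it is the Bergman space of the square having that interval as a diagonal. By odd reflection, the memoryless version of \eqref{heat} has reachable space $\mathcal B$. Theorem \ref{first}, with $\X$ and $\V$ chosen as for \eqref{wave}, gives the first claim.

The uncontrolled solution starting from $\sum x_n\sin nx$ equals $\sum c_nx_n\sin nx$ at time $a$. By the closed graph theorem, null controllability is thus equivalent to the boundedness of $(x_n)\mapsto\sum c_nx_n\sin nz$ from $\ell^2$ to $\mathcal B$. Integration in the variables $x\pm y$ gives
\[
\langle\sin nz,\sin jz\rangle_{\mathcal B}=\frac{2\sinh n\pi\,\sinh j\pi}{n^2+j^2}.
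\]
With $d_n=|c_n|\sinh n\pi$, the condition is therefore that the matrix $\big(d_nd_j/(n^2+j^2)\big)$ be bounded on $\ell^2$.

If it is bounded, testing it on $(d_n\mathbf 1_{n\le M})$ gives $\sum_{n\le M}d_n^2\le CM^2$, which is \eqref{null}. Conversely, \eqref{null} and dyadic summation give
\[
\sum_j\frac{d_nd_j}{n^2+j^2}\,\frac{d_j}j\le d_n\Big(\frac1{n^2}\sum_{j\le n}\frac{d_j^2}j+\sum_{j>n}\frac{d_j^2}{j^3}\Big)\le C\frac{d_n}n .
\]
Schur's test, on the indices with $d_n\ne0$, shows that the matrix is bounded.
\end{proof}

\section{Conclusion}

Under (C1)--(C2), the exact and approximate controllability of the linear equation with scalar memory can be read from the memoryless equation. The only exceptions are finitely many lengths of the control interval in the second order case, and these leave the minimal times unchanged. The surjectivity hypothesis used for measure driven nonlocal systems can thus be checked by existing results on equations without memory. Our proofs use that the kernels are scalar and regular. They do not cover space dependent or singular kernels, or control of the whole history.

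\begin{thebibliography}{99}\small
\bibitem{ABHN} W. Arendt, C. Batty, M. Hieber, F. Neubrander, \emph{Vector-valued Laplace Transforms and Cauchy Problems}, 2nd ed., Birkh\"auser, 2011.
\bibitem{BI} V. Barbu, M. Iannelli, Controllability of the heat equation with memory, \emph{Differential Integral Equations} 13 (2000), 1393--1412.
\bibitem{BLR} C. Bardos, G. Lebeau, J. Rauch, Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary, \emph{SIAM J. Control Optim.} 30 (1992), 1024--1065.
\bibitem{BG} R. G. Bartle, L. M. Graves, Mappings between function spaces, \emph{Trans. Amer. Math. Soc.} 72 (1952), 400--413.
\bibitem{CS} Y. Cao, J. Sun, Controllability of measure driven evolution systems with nonlocal conditions, \emph{Appl. Math. Comput.} 299 (2017), 119--126.
\bibitem{FYZ} X. Fu, J. Yong, X. Zhang, Controllability and observability of a heat equation with hyperbolic memory kernel, \emph{J. Differential Equations} 247 (2009), 2395--2439.
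\bibitem{Gr} R. C. Grimmer, Resolvent operators for integral equations in a Banach space, \emph{Trans. Amer. Math. Soc.} 273 (1982), 333--349.
\bibitem{GI} S. Guerrero, O. Yu. Imanuvilov, Remarks on non controllability of the heat equation with memory, \emph{ESAIM Control Optim. Calc. Var.} 19 (2013), 288--300.
\bibitem{HP} A. Halanay, L. Pandolfi, Approximate controllability and lack of controllability to zero of the heat equation with memory, \emph{J. Math. Anal. Appl.} 425 (2015), 194--211; arXiv:1404.2745.
\bibitem{HO} A. Hartmann, M.-A. Orsoni, Separation of singularities for the Bergman space and application to control theory, \emph{J. Math. Pures Appl.} 150 (2021), 181--201.
\bibitem{Ka} G. K. Kalisch, On similarity, reducing manifolds, and unitary equivalence of certain Volterra operators, \emph{Ann. of Math.} 66 (1957), 481--494.
\bibitem{Kim} J. U. Kim, Control of a second-order integro-differential equation, \emph{SIAM J. Control Optim.} 31 (1993), 101--110.
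\bibitem{Kr} M. G. Krein, Continuous analogues of propositions on polynomials orthogonal on the unit circle, \emph{Dokl. Akad. Nauk SSSR} 105 (1955), 637--640.
\bibitem{KL} M. G. Krein, H. Langer, On some continuation problems which are closely related to the theory of operators in spaces $\Pi_\kappa$. IV, \emph{J. Operator Theory} 13 (1985), 299--417.
\bibitem{LL} C. Laurent, M. L\'eautaud, Quantitative unique continuation for operators with partially analytic coefficients. Application to approximate control for waves, \emph{J. Eur. Math. Soc.} 21 (2019), 957--1069.
\bibitem{Mi} L. Miller, The control transmutation method and the cost of fast controls, \emph{SIAM J. Control Optim.} 45 (2006), 762--772.
\bibitem{NLND} M. Niang, M. P. Ly, A. A. Ndiaye, M. A. Diop, Controllability of nonautonomous measure driven integrodifferential evolution equations with nonlocal conditions, arXiv:2602.09212.
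\bibitem{P1} L. Pandolfi, Sharp control time for viscoelastic bodies, \emph{J. Integral Equations Appl.} 27 (2015), 103--136.
\bibitem{P2} L. Pandolfi, Cosine operator and controllability of the wave equation with memory revisited, arXiv:1407.3706.
\bibitem{P3} L. Pandolfi, Linear systems with persistent memory: an overview of the bibliography on controllability, arXiv:1804.01865.
\bibitem{Si} B. Simon, A new approach to inverse spectral theory, I. Fundamental formalism, \emph{Ann. of Math.} 150 (1999), 1029--1057.
\bibitem{SV} D. A. Souza, R. Vanlaere, Lack of null-controllability and of regularizing effect for the heat equation with space-dependent memory, arXiv:2612.26463.
\bibitem{TG} Q. Tao, H. Gao, On the null controllability of heat equation with memory, \emph{J. Math. Anal. Appl.} 440 (2016), 1--13.
\bibitem{Tr} R. Triggiani, A note on the lack of exact controllability for mild solutions in Banach spaces, \emph{SIAM J. Control Optim.} 15 (1977), 407--411.
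\end{thebibliography}

\end{document}
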